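\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}

\newcommand{\K}{\mathbf{K}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\FS}{\Sigma^*}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator{\Tr}{Tr}

\title{On the Self-Information of Quantum Measurements:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Epstein's theorem that, relative to a given quantum
measurement, most pure states yield an outcome distribution of bounded
algorithmic self-information. The bound depends on neither the measurement nor
the number of qubits. The proof rests on the symmetry of the sphere and two
textbook facts about prefix codes, and uses no quantum notion of complexity or
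information.
\end{abstract}

\section{Introduction}

A measurement turns a quantum state into classical data, and one may ask how
much this data can hold. Holevo \cite{Holevo73} answered in terms of Shannon
information: $n$ qubits convey at most $n$ bits. Epstein \cite{Epstein21} gave
an answer for typical pure states in terms of Kolmogorov complexity $\K$. It
uses the following extension of the information
$\ii(x:y)=\K(x)+\K(y)-\K(x,y)$ between two strings.

\medskip
\noindent\textbf{Definition} (\cite{Epstein21})\textbf{.}
\textit{Two probabilities $p$, $q$ on strings share the information
$\ii(p:q)=\log\sum_{x,y}2^{\ii(x:y)}p(x)q(y)$. The self-information of $p$ is
$\ii(p:p)$.}
\medskip

A point mass at $x$ has self-information $\K(x)\pm O(1)$. So a typical basis
state of $n$ qubits, measured in that basis, yields about $n$ bits. The main
theorem of \cite{Epstein21} says that such states are exceptional for every
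measurement (POVM) $E$. We write $E\ket{\psi}$ for the distribution of the
outcome on the state $\ket{\psi}$.

\medskip
\noindent\textbf{Theorem} (\cite{Epstein21})\textbf{.}
\textit{Let $E$ be a POVM on $n$ qubits, and let $\Lambda$ be the uniform
distribution on pure states. If complexities are relativized to $E$, then
$\int 2^{\ii(E\ket{\psi}:E\ket{\psi})}d\Lambda=O(1)$, uniformly in $n$ and
$E$.}
\medskip

Our proof compares $E\ket{\psi}$ with the single probability
$q(x)=2^{-n}\Tr E_x$. By symmetry, the average of
$E\ket{\psi}(x)\,E\ket{\psi}(y)$ is at most $3q(x)q(y)$. Since $q$ is computable
from $E$, this is $O(2^{-\K(x)-\K(y)})$, which cancels the first two terms of
$\ii(x:y)$. What remains is the Kraft sum $\sum_{x,y}2^{-\K(x,y)}\leq 1$.

\section{Related Work}

The proof in \cite{Epstein21} adapts the framework of \cite{Epstein19}. It
starts from the universal semi-density matrix $\bmu$ of G\'acs \cite{Gacs01},
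and defines an information between quantum states by aggregating all upper
computable product tests for $\bmu\otimes\bmu$. This information is shown to
dominate that of the measured outcomes, and to be bounded on the maximally
mixed state. It is then averaged with the formula expressing
$\int\ket{\psi\psi}\bra{\psi\psi}d\Lambda$ through the projection onto the
symmetric subspace, a formula usually derived from Schur's lemma or Wick's
theorem \cite{Harrow13}.

Two ideas of that proof are kept here: taking a second moment over the sphere,
and coding an outcome by its probability in a reference state. Our reference
state is $2^{-n}I$ in place of $\bmu$, and we treat each outcome separately.
The universal matrix, the tests, the information between quantum states and
the symmetric subspace then all become unnecessary. The rotation of two
coordinates in Lemma~\ref{lmm:moment} is a classical device for finding
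moments of invariant distributions; see for instance
\cite[Section~4.2]{HiaiPe00}.

The theorem is restated in \cite{Epstein23}, where its author calls the form of
the original proof ``rather bizarre''. In \cite{Epstein24a} it appears with a
version for mixed states. The proofs are referred to the manuscript
\cite{Epstein24c} and described as relying on upper computable tests. The
survey \cite{Epstein24b} records a route through lower computable tests, which
loses a term $\log\log|E|$ for $|E|$ outcomes. It adds, without proof and citing
the same manuscript, that the constant bound can be shown directly. We have not
seen that manuscript, and know its argument only from these descriptions.

\section{Conventions}

Logarithms are binary, and $\FS$ is the set of finite binary strings. Fix a
universal prefix-free algorithm $U$ with an auxiliary tape. Then $\K(x)$ is the
length of a shortest program for $x$, and $\K(x,y)$ is the same for an encoding
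of the pair. To relativize to an object is to place its encoding on the
auxiliary tape. We omit the tape from the notation, and no constant depends on
its contents.

We need two standard facts \cite{DowneyHi10,LiVi08}. The first is Kraft's
inequality, which holds because the halting programs form a prefix-free set:
\begin{equation}\label{eq:kraft}
\sum_{x,y\in\FS}2^{-\K(x,y)}\leq 1 .
\end{equation}
The second is the coding bound. If an algorithm with access to the auxiliary
tape computes a probability $q$ on $\FS$ to any requested precision, then
\begin{equation}\label{eq:code}
q(x)\leq c\,2^{-\K(x)}\qquad\text{for all }x\in\FS,
\end{equation}
where $c$ depends only on the algorithm and on $U$. When $q$ is given as a
finite list of rationals, this is just Shannon's prefix code, which spends
$\lceil-\log q(x)\rceil$ bits on each $x$ with $q(x)>0$.

Let $n\geq 1$ and $N=2^n$. A pure state of $n$ qubits is a unit vector
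$\ket{\psi}=(\psi_1,\dots,\psi_N)\in\mathbb{C}^N$. The uniform distribution
$\Lambda$ is the probability measure on these vectors that is invariant under
all unitary maps. We use nothing else about it.

\section{Moments}

\begin{lmm}\label{lmm:moment}
Every positive semi-definite $N\times N$ matrix $A$ satisfies
$\int\bra{\psi}A\ket{\psi}^2d\Lambda\leq 3\,(\Tr A/N)^2$.
\end{lmm}

\begin{proof}
Put $t_j=|\psi_j|^2$. Permuting coordinates preserves $\Lambda$, so
$\int t_jt_k\,d\Lambda$ takes one value $a$ for $j=k$ and one value $b$ for
$j\neq k$. The unitary map that replaces $(\psi_1,\psi_2)$ by
$(\psi_1+\psi_2,\,\psi_1-\psi_2)/\sqrt2$ turns $t_1-t_2$ into
$2\operatorname{Re}(\psi_1\overline{\psi_2})$. Hence
\[
0\leq 2a-2b=\int(t_1-t_2)^2\,d\Lambda
=\int\bigl(2\operatorname{Re}(\psi_1\overline{\psi_2})\bigr)^2d\Lambda\leq 4b,
\]
that is, $b\leq a\leq 3b$. The $N^2$ numbers $\int t_jt_k\,d\Lambda$ thus lie
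within a factor $3$ of each other. They sum to $1$ because $\sum_jt_j=1$, so
each is at most $3/N^2$.

By unitary invariance we may take $A$ diagonal, with entries $\lambda_j\geq0$.
Then
\[
\int\bra{\psi}A\ket{\psi}^2d\Lambda
=\sum_{j,k}\lambda_j\lambda_k\int t_jt_k\,d\Lambda
\leq 3\,(\Tr A/N)^2.\qedhere
\]
\end{proof}

\section{Measurements}

A POVM $E$ on $n$ qubits assigns to each $x\in\FS$ a positive semi-definite
$N\times N$ matrix $E_x$, possibly zero, so that $\sum_xE_x=I$. On the state
$\ket{\psi}$, the outcome $x$ has probability
$E\ket{\psi}(x)=\bra{\psi}E_x\ket{\psi}$. An encoding of $E$ supplies, in a
fixed format, the number $n$ and the entries of each $E_x$ to any requested
precision. For the elementary POVMs of \cite{Epstein21}, which have finitely
many outcomes and complex rational entries, it is a finite list. For other
POVMs it may be an infinite sequence, and the proof is the same.

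\begin{thr}\label{thr:main}
There is a constant $C$ such that, for every $n$ and every POVM $E$ on $n$
qubits, with complexities relativized to $E$,
\[
\int 2^{\ii(E\ket{\psi}:E\ket{\psi})}d\Lambda\leq C .
\]
\end{thr}

\begin{proof}
Let $q(x)=\Tr E_x/N$. This is a probability, since $\sum_xE_x=I$. One fixed
algorithm computes it from the encoding of $E$, so \eqref{eq:code} holds with
$c$ independent of $n$ and $E$. By the Cauchy--Schwarz inequality,
Lemma~\ref{lmm:moment} for $E_x$ and $E_y$, and \eqref{eq:code},
\[
\int E\ket{\psi}(x)\,E\ket{\psi}(y)\,d\Lambda
\;\leq\;3\,q(x)q(y)\;\leq\;3c^2\,2^{-\K(x)-\K(y)} .
\]
Multiply by $2^{\ii(x:y)}=2^{\K(x)+\K(y)-\K(x,y)}$ and sum over $x$ and $y$. The
integrands are continuous and nonnegative, so the sum passes under the
integral, and \eqref{eq:kraft} gives
\[
\int 2^{\ii(E\ket{\psi}:E\ket{\psi})}d\Lambda
\;\leq\;3c^2\sum_{x,y}2^{-\K(x,y)}\;\leq\;3c^2 .\qedhere
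\]
\end{proof}

By Markov's inequality, the states whose outcome distribution has at least $s$
bits of self-information relative to $E$ have measure at most $C2^{-s}$, however
many outcomes $E$ has. The appendix contains two side observations, which the
proof above does not use.

\appendix
\section{Mixed States and a Converse}

The same argument gives the version for mixed states stated in
\cite{Epstein24a}. For a density matrix $\sigma$, write
$E\sigma(x)=\Tr E_x\sigma$.

\begin{prp}
Let $\sigma=\sum_{i=1}^Mw_i\ket{\phi_i}\bra{\phi_i}$, where each $\ket{\phi_i}$
has distribution $\Lambda$ and the random probability vector $w$ is independent
of these states. Relativized to a POVM $E$, the expectation of
$2^{\ii(E\sigma:E\sigma)}$ is at most $3c^2$, with $c$ as in the proof of
Theorem~\ref{thr:main}.
\end{prp}

\begin{proof}
By convexity, $E\sigma(x)^2\leq\sum_iw_i\bra{\phi_i}E_x\ket{\phi_i}^2$. By
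Lemma~\ref{lmm:moment}, the right side has expectation at most $3q(x)^2$. The
proof of Theorem~\ref{thr:main} now applies unchanged.
\end{proof}

Lemma~\ref{lmm:moment} comes down to the estimate
$a=\int|\psi_1|^4d\Lambda=O(N^{-2})$. The next proposition shows that
Theorem~\ref{thr:main} implies this estimate in turn. Up to the constant, then,
the lemma is no stronger than the theorem requires.

\begin{prp}
Let $E_x=\ket{x}\bra{x}$, $x\in\{0,1\}^n$, be the measurement in the standard
basis. Relativized to $E$,
$N^2a\leq O(1)\int 2^{\ii(E\ket{\psi}:E\ket{\psi})}d\Lambda$.
\end{prp}

\begin{proof}
Keep only the terms with $x=y\in\{0,1\}^n$. Since $\ii(x:x)\geq\K(x)-O(1)$, the
integral is at least $2^{-O(1)}a\sum_x2^{\K(x)}$. By Kraft's inequality for
single strings and Cauchy--Schwarz,
$\sum_x2^{\K(x)}\geq\bigl(\sum_x2^{\K(x)}\bigr)\bigl(\sum_x2^{-\K(x)}\bigr)
\geq N^2$.
\end{proof}

\end{document}
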